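# On the Limits of Aligning Adversarial Risks Across Rotated Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou and Liu propose to obtain out-of-distribution (OOD) adversarial robustness by minimizing the adversarial discrepancy between training environments. We ask how small this discrepancy can be for a model that still classifies robustly. We answer the question in their rotated Gaussian model, at high signal-to-noise ratio $s$ and over all measurable feature extractors. There is a sharp threshold at $\tau^\star s$ equally spaced environments. Below it, a classifier with exponentially small adversarial risk has discrepancy exactly zero. Above it, the least discrepancy compatible with any fixed advantage over chance is $\exp(-(\kappa^\star+o(1))s)$. Both constants are given by explicit integrals and depend on the attack radius. As a consequence, we determine the penalty weight at which their training objective collapses to chance.

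## 1 Introduction

A common approach to OOD generalization is to learn features on which the training environments look alike. Zou and Liu [20] carry this approach over to adversarial robustness. They define an **adversarial discrepancy** between environments, and their algorithm **RDANN** trains a feature extractor to make it small. Separately, they model RotatedMNIST by Gaussian classes whose means are rotated in a plane, and they compute the adversarial risks of linear classifiers for three such environments.

Putting the algorithm and the model together raises a question: **how well can the environments be aligned before robust classification becomes impossible?**

In this model, the rotation moves the only direction that carries the label, so there is no invariant feature to find. A linear classifier that beats chance cannot have equal risks even in three environments. Nonlinear features have infinitely many degrees of freedom, and one might expect them to align any finite number of environments at little cost. They can do so only up to a sharp threshold.

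Let the rotation angles be equally spaced in $[-\alpha,\alpha]$. Let $s=\|\boldsymbol\mu\|^2/\sigma^2$ be the signal-to-noise ratio, let $\epsilon$ be the attack radius, and put $\beta=\arccos(\epsilon/\|\boldsymbol\mu\|)$. Our **contributions** are as follows.

1. We show that robust classification with zero discrepancy is possible up to $(\tau^\star+o(1))s$ environments, where $\tau^\star\asymp\beta^2-\alpha^2$ is explicit.
2. Past this threshold, we determine the exact exponent $\kappa^\star\asymp(\beta-\alpha)^2\log(2\beta/\alpha)$ of the least attainable discrepancy.
3. We deduce that the optimal value of the population RDANN objective jumps from $0$ to $1/2$ across an explicit boundary in the number of environments and the penalty weight.

§2 discusses earlier work, §3 states the theorems, and §4 applies them to RDANN. All proofs are in Appendix A.

## 2 Related Work

### 2.1 Adversarial robustness under distribution shift

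The works [4, 17, 20] bound the adversarial risk on a target domain using a divergence between domains. They do not determine how small the divergence can be made. Kamath et al. [8] exhibit a trade-off between spatial and adversarial robustness. In our setting a linear classifier is already robust in every training environment, so the obstruction comes from alignment alone. One step of our lower bound is the coupling argument of [3, 13].

### 2.2 Invariance and the number of environments

Alignment across domains is studied in [1, 5], and equality of risks in [9]. The works [2, 15] ask how many environments identify an invariant predictor. Zhao et al. [19] show that invariant features force errors when the label marginals differ, whereas our label marginals coincide. Nguyen et al. [10] argue that invariance across more domains trades off against predictive information. We know of no earlier work that locates a threshold or an optimal discrepancy in the rotated model.

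### 2.3 Works relating zeros and free boundaries

Our analytic tools are classical. Prescribing many zeros of a holomorphic function of limited growth makes it small on a region described by weighted Hele-Shaw flow; see [6, 16], and [11] for a related phenomenon. Potential problems with a cap on the density of zeros go back to Rakhmanov [14]. Gaussian interpolation is analysed by complex methods in [12, 18], and interpolation by singular weights is a standard use of Hörmander's theorem [7].

Two further steps are needed here. We solve the capped free boundary problem explicitly. We also realize the interpolating functions as *adversarial* risks, although the two sets on which a classifier is robust must stay $2\epsilon$ apart and must have complements that are unions of $\epsilon$-balls.

## 3 Theoretical Analysis of Adversarial Alignment

**Notations.** We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The standard normal distribution function is $\Phi$. Classifiers and feature extractors are Borel.

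**Setups.** We use Example 1 of [20] with $t$ environments, scaled so that the means have unit norm. Fix $d\ge3$ and let $\boldsymbol\mu_\theta=(\cos\theta,\sin\theta,0,\dots,0)\in\mathbb R^d$. In environment $\mathcal D_\theta$, the label $Y$ is uniform on $\{\pm1\}$ and $\boldsymbol X\mid Y\sim\mathcal N(Y\boldsymbol\mu_\theta,\sigma^2I)$. Let $\mathcal B(\boldsymbol x)$ be the closed Euclidean ball of radius $\epsilon\in(0,1)$ around $\boldsymbol x$. The adversarial risk of a classifier $h$ is
$$\mathcal R_\theta(h)=\mathbb P_{\mathcal D_\theta}\big[\exists\,\boldsymbol x'\in\mathcal B(\boldsymbol X):h(\boldsymbol x')\ne Y\big].$$

Fix $0<\alpha<\beta:=\arccos\epsilon$. The set $\Theta$ of training angles consists of $t$ equally spaced points from $-\alpha$ to $\alpha$, and $\overline{\mathcal R}(h)=\frac1t\sum_{\theta\in\Theta}\mathcal R_\theta(h)$. We consider the limit
$$s:=\sigma^{-2}\to\infty,\qquad t/s\to\tau\in(0,\infty).$$

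Fix a feature space $\mathcal Z\subseteq\mathbb R^l$ and any class $\mathcal C$ of heads $\mathcal Z\to\{\pm1\}$ that contains a nonconstant head. For $f:\mathbb R^d\to\mathcal Z$, the largest adversarial discrepancy between training environments is
$$\operatorname{disc}(f)=\max_{\theta,\theta'\in\Theta}\ \sup_{c\in\mathcal C}\big|\mathcal R_\theta(c\circ f)-\mathcal R_{\theta'}(c\circ f)\big|.$$
For a fixed risk level $r_0\in(0,1/2)$, we study
$$\Gamma=\inf\big\{\operatorname{disc}(f):\ \overline{\mathcal R}(c\circ f)\le r_0\text{ for some }c\in\mathcal C\big\}.$$

### 3.1 The Critical Constants

Let $\rho=\tau/(2\alpha)$. For parameters $m\ge0$ and $n>0$, put $q=\sqrt{m^2+n^2}$ and
$$H(\phi)=\frac12\operatorname{arsinh}\Big(4\rho\arctan\frac{n\sin\phi}{\sqrt{1+m^2\sin^2\phi}}\Big),$$
$$\xi(v)=\frac2\pi\int_0^{\pi/2}k_v(\phi)H(\phi)\,d\phi,\qquad k_v(\phi)=\frac{v\sqrt{1+v^2}\,\sin\phi}{1+v^2\sin^2\phi}.$$
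Choose $n$ so that $\xi(q)=\alpha$, and define
$$b(\tau,m)=\xi(\infty),\qquad \kappa(\tau,m)=\rho\int_m^\infty\log\left|\frac{\sqrt{v^2-m^2}+n}{\sqrt{v^2-m^2}-n}\right|\xi'(v)\,dv.$$

**Proposition 3.1.**

1. *There is exactly one such $n$.*
2. *The function $b(\tau,0)$ is continuous and strictly increasing, and it equals $\beta$ at a unique point $\tau^\star$.*
3. *For $\tau>\tau^\star$, as $m$ varies, $b(\tau,m)$ takes every value in $(\alpha,b(\tau,0)]$. Moreover, $\kappa(\tau,m)$ is a continuous, strictly increasing function of $b(\tau,m)$. Let $\kappa^\star$ be its value at $b=\beta$.*
4. *We have $\tau^\star\asymp\beta^2-\alpha^2$, and $\kappa^\star\asymp(\beta-\alpha)^2\log(2\beta/\alpha)$ uniformly in $\tau>\tau^\star$.*

### 3.2 The Least Attainable Discrepancy

**Theorem 3.2.** *If $\tau<\tau^\star$, then for all large $s$ there are a two-valued feature extractor $f$ and a head $c\in\mathcal C$ with*
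$$\operatorname{disc}(f)=0\qquad\text{and}\qquad\overline{\mathcal R}(c\circ f)\le e^{-\Omega(s)}.$$

**Theorem 3.3.** *If $\tau>\tau^\star$, then for every $r_0\in(0,1/2)$,*
$$\Gamma=\exp\big(-(\kappa^\star+o(1))s\big).$$

**Remark 1.** The constants do not depend on $d$, $\mathcal C$ or $r_0$. Thus robust accuracy $51\%$ permits no better exponent than robust accuracy $99\%$. At $\tau^\star$ the exponent drops from infinity to a finite value, and increasing $\tau$ further changes it by at most a constant factor.

**Remark 2.** The numbers $b$ and $\kappa$ have a direct meaning. If the training risks of a classifier agree to within $e^{-\kappa s}$, then its risk is asymptotically constant on the larger interval $(-b,b)$. No classifier beats chance in both $\mathcal D_\beta$ and $\mathcal D_{-\beta}$, so $b>\beta$ is an obstruction. The main work is to show that there is no other obstruction when $b<\beta$.

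**Remark 3.** For a unit vector $\boldsymbol w$, the classifier $\operatorname{sign}(\boldsymbol w^T\boldsymbol x)$ has risk $\Phi((\epsilon-\boldsymbol w^T\boldsymbol\mu_\theta)/\sigma)$ [20, Lemma A.2]. Equal risks at three angles force $\boldsymbol w$ to be orthogonal to all the means. The natural classifier $\operatorname{sign}(x_1)$ has discrepancy exponent $(\cos\alpha-\epsilon)^2/2\asymp\beta^2(\beta-\alpha)^2$. This falls short of $\kappa^\star$ by a factor of order $\beta^{-2}\log(2\beta/\alpha)$.

## 4 Consequences for RDANN

At the population level, with the 0-1 loss and no weight decay, RDANN minimizes
$$L(c,f)=\overline{\mathcal R}(c\circ f)+\lambda\operatorname{Pen}(f).$$
Here $\operatorname{Pen}(f)$ is either the average pairwise discrepancy or its relaxation with one shared discriminator [20, §4.2]. Both versions lie between $\operatorname{disc}(f)/t^2$ and $\operatorname{disc}(f)$.

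**Corollary 4.1.** *Suppose that $s^{-1}\log\lambda\to k\in[0,\infty]$.*

1. *If $\tau<\tau^\star$, or if $\tau>\tau^\star$ and $k<\kappa^\star$, then $\inf L\to0$.*
2. *If $\tau>\tau^\star$ and $k>\kappa^\star$, then $\inf L\to1/2$. Every sequence of $o(1)$-approximate minimizers has adversarial training risk tending to $1/2$.*

**Remark 4.** If alignment is imposed as a hard constraint, sampling the same range of rotations more finely can turn an almost perfect classifier into a useless one. With a penalty, this collapse requires a weight exponential in $s$.

## 5 Conclusion

In the rotated Gaussian model, we have determined how many environments a robust classifier can align exactly, and how closely it can align more. The results concern population risks and equally spaced angles, and they leave the critical cases open. The lower bound also holds for $d=2$. Our construction uses a third coordinate, and we do not know whether the same constants are attained in the plane.

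## A Proofs

We let the angle be complex, $z=\theta+iy$, and put $Q(z)=Q(y)=\frac12\sinh^2y$. Thus $Q'(y)=\frac12\sinh2y$ and $\Delta Q=\cosh2y$.

### A.1 The Free Boundary Problem

*Proof of Proposition 3.1(1).* With $c=v/\sqrt{1+v^2}$ we have $k_v(\phi)=c\sin\phi/(1-c^2\cos^2\phi)$. Hence $k_v$ increases with $v$ to $1/\sin\phi$. On $(0,\pi/2]$, the function $H$ increases with $n$, satisfies $H\le2\rho n\sin\phi$, and tends to a positive constant as $n\to\infty$. So $\xi(q)$ increases strictly and continuously from $0$ to $\infty$ as $n$ does. The solution $n$ is therefore unique and depends continuously on $(\tau,m)$, and so does $b$. ∎

**Lemma A.1.** *Fix $(\tau,m)$ and put $\alpha'=\xi(m)$. There are a Jordan domain $\Omega$ with analytic boundary, a measure $\nu$ on $[-\alpha,\alpha]$, and a continuous function $w$ on $\mathbb C$ with the following properties.*

*(a) $[-\alpha,\alpha]\subset\Omega\cap\mathbb R=(-b,b)$, and $\Omega\subset\{|\theta|<b\}$.*

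*(b) The function $w$ is positive in $\Omega$, zero elsewhere, and $C^1$ off $[-\alpha,\alpha]$. As distributions,*
$$\Delta w=\cosh(2y)\mathbb 1_\Omega-2\pi\nu.$$

*(c) On $\mathbb R$ we have $w\le\kappa$, with equality on $[-\alpha',\alpha']$. The measure $\nu$ has density at most $\rho$, with equality on $\alpha'<|\theta|<\alpha$.*

*Proof.* **Step 1. The domain.** The function $H$ is real analytic, odd, and symmetric about $\pi/2$, so $H=\sum_{j\text{ odd}}a_j\sin j\phi$. The series $Z(\zeta)=\sum a_j\zeta^j$ is holomorphic near the closed unit disk, and $Z(e^{i\phi})=J(\phi)+iH(\phi)$ with $J$ even.

On $(0,\pi)$, $H$ is a concave function of $\sin\phi$ with positive derivative, so $H''<0$. Since
$$\log\left|\frac{\sin((\phi+\psi)/2)}{\sin((\phi-\psi)/2)}\right|=2\sum_{j\ge1}\frac{\sin j\phi\,\sin j\psi}{j},$$
comparison of Fourier coefficients gives
$$J'(\phi)=\frac1\pi\int_0^\pi H''(\psi)\log\left|\frac{\sin((\phi+\psi)/2)}{\sin((\phi-\psi)/2)}\right|d\psi<0\qquad(0<\phi<\pi).$$
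Also $H>0$ on $(0,\pi)$, and $H'\ne0$ at $0$ and $\pi$. Thus $Z$ is injective on the circle and has nonzero derivative there. By the argument principle, it maps the disk conformally onto a Jordan domain $\Omega$ with analytic boundary. By symmetry it preserves quadrants.

The coordinate $v=2\zeta/(1-\zeta^2)$ maps the disk onto $\mathbb C\setminus\pm i[1,\infty)$, preserves quadrants, and sends $e^{i\phi}$ to $i/\sin\phi$. For real $\zeta$,
$$Z(\zeta)=\frac2\pi\int_0^\pi\frac{\zeta\sin\phi}{1-2\zeta\cos\phi+\zeta^2}H(\phi)\,d\phi=\xi(v),$$
where the second equality pairs $\phi$ with $\pi-\phi$. Hence $Z(1)=b$. Together with the monotonicity of $J$, this proves (a).

**Step 2. The function.** Let $\omega=\sqrt{v^2-m^2}$, with $\omega\sim v$ at infinity, and let
$$G=\rho\log\frac{\omega+n}{\omega-n}.$$
With the principal logarithm, $G$ is holomorphic off $[-q,q]$ and vanishes at infinity. On the upper side of the real axis, $-\operatorname{Im}G/\pi$ equals
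$$\frac{2\rho}\pi\arctan\frac{n}{\sqrt{m^2-v^2}}\quad(|v|<m),\qquad \rho\quad(m<|v|<q),\qquad0\quad(|v|>q).$$
Let $\nu$ have this density at the point $\theta=\xi(v)$.

Regard $G$ as a function of $z\in\Omega$. On the upper half of $\Omega$, let $u=\operatorname{Re}\int G\,dz$, so that $u_\theta-iu_y=G$. The singularities of $G$ at $\pm\alpha$ are logarithmic, so $u$ is continuous up to the boundary. At the boundary point $Z(e^{i\phi})$,
$$G=-2i\rho\arctan\frac{n\sin\phi}{\sqrt{1+m^2\sin^2\phi}}=-iQ'(H(\phi)).$$
Thus $\nabla(Q-u)=0$ on the upper arc of $\partial\Omega$. Choose the constant of integration so that $w=Q-u$ vanishes on that arc. Extend $w$ evenly in $y$, and by zero outside $\Omega$. The jump of $u_y$ across the real axis is $2\pi$ times the density of $\nu$, which gives the formula for $\Delta w$.

In the right half of $\Omega$, the derivative $w_\theta=-\operatorname{Re}G$ is zero on $[0,\alpha']$. It is negative elsewhere, because there $\operatorname{Re}\omega>0$. Integrating horizontally to the boundary, and using symmetry, shows that $w>0$ in $\Omega$. On the real axis it shows that $w$ attains its maximum on $[-\alpha',\alpha']$, with value $\int_m^\infty\operatorname{Re}G(v)\,\xi'(v)\,dv=\kappa$. ∎

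*Proof of Proposition 3.1(2)–(4).* **Step 1. Comparison.** Take two solutions from Lemma A.1, and suppose that $\nu_1\le\nu_2$ on the bounded open set $\{w_1>w_2\}\subset\Omega_1$. Then $w_1-w_2$ is subharmonic on that set and zero on its boundary, so the set is empty. Hence $w_1\le w_2$, $\Omega_1\subset\Omega_2$, and $b_1\le b_2$.

Suppose also that $b_1=b_2$. The function $w_2-w_1\ge0$ is harmonic in the connected set $\Omega_1\setminus[-\alpha,\alpha]$, and it vanishes with its gradient at $b_1$. Hopf's lemma gives $w_1=w_2$ in $\Omega_1$. Therefore $\nu_1=\nu_2$ and $\kappa_1=\kappa_2$.

For $m=0$, this shows that $b(\tau,0)$ is strictly increasing. For a fixed $\tau$, the hypothesis holds whenever $\kappa_1\le\kappa_2$. Indeed, at points of $(-\alpha,\alpha)$ where $w_1>w_2$, we have $w_2<\kappa_2$, so $\nu_2$ has the maximal density $\rho$. Hence, for fixed $\tau$, the numbers $b$ and $\kappa$ are strictly increasing functions of each other.

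Both are continuous in $m$. For $\kappa=w(0)$, this follows by integrating $w_y$ along the imaginary axis, where $|G|\le\pi\rho$, and using dominated convergence. Both therefore range over intervals, and a monotone bijection between intervals is continuous.

**Step 2. Limits.** We have
$$\frac1{\sin\phi}-k_q(\phi)\le\frac{1}{\sin\phi\,(1+q^2\sin^2\phi)},\qquad\text{so}\qquad b-\alpha\le\frac{2\rho n}{\sqrt{1+q^2}}.$$
Thus $b\to\alpha$ as $\tau\to0$. If $\tau$ is fixed and $m\to\infty$, then $n/m\to0$, since otherwise Fatou's lemma would give $\xi(q)\to\infty$ along a subsequence. So again $b\to\alpha$.

**Step 3. Orders of magnitude.** Assume $b\le\pi/2$. Concavity gives $H(\phi)\ge H(\pi/2)\sin\phi$, so $\max H\le b\le\pi/2$. Using $\arctan x\asymp x/\sqrt{1+x^2}$, we get on $(0,\pi)$
$$H(\phi)\asymp\frac{\rho n}q\arctan(q\sin\phi)=\operatorname{Im}Z_0(e^{i\phi}),\qquad Z_0(\zeta)=\frac{\rho n}q\log\frac{1+p\zeta}{1-p\zeta},$$
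where $p\in(0,1)$ satisfies $2p/(1-p^2)=q$. Since $\partial_vk_v\ge0$, the derivative $\xi'(v)$ is a positive linear functional of $H$. Therefore, for $v\ge0$,
$$\xi'(v)\asymp\frac{dZ_0}{dv}=\rho n\,\frac{1-p^2}{1-p^2\zeta^2}\cdot\frac{(1-\zeta^2)^2}{2(1+\zeta^2)}\asymp\frac{\rho n}{(1+v)(1+v+q)}.$$
Put $D=b-\alpha$. Integrating over $(q,\infty)$ and $(0,q)$ gives
$$D\asymp\frac{\rho n}{1+q},\qquad\alpha\asymp D\log(1+q).$$
If $m=0$, then $n=q$ and
$$\tau=2\rho\alpha\asymp D^2\log(2+q)\asymp b^2-\alpha^2.$$
In particular, $b(\tau,0)>\pi/2$ for large $\tau$. With Steps 1 and 2, this proves (2), (3), and the estimate for $\tau^\star$.

For $v\ge2q$ we have $\operatorname{Re}G\asymp\rho n/v$. This range contributes $\asymp D^2\log(2+1/q)$ to $\kappa$. For $v\le2q$ we have $\xi'(v)\lesssim\rho nq/((1+q)^2v)$. Cauchy's theorem for $G(v)/v$ in the upper half-plane gives
$$\int_0^\infty\operatorname{Re}G(v)\,\frac{dv}v=\pi\rho\arcsin\frac nq\lesssim\frac{\rho n}{q}.$$
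So the range $v\le2q$ contributes $\lesssim D^2$. Finally, $\log(2+1/q)\asymp\log(2b/\alpha)$, which completes (4). ∎

### A.2 Proof of the Lower Bound

For a bounded measurable function $g$ on $\mathbb R^2$, define the entire $2\pi$-periodic function
$$Kg(z)=\frac s{2\pi}\int g(\boldsymbol x)\exp\Big(-\frac s2(\|\boldsymbol x\|^2+1)+s(x_1\cos z+x_2\sin z)\Big)d\boldsymbol x.$$
Then $K1=1$. Completing the square gives
$$|Kg(z)|\le e^{sQ(z)}\,\mathbb E|g(\boldsymbol N)|,\qquad\boldsymbol N\sim\mathcal N\big(\cosh y\,(\cos\theta,\sin\theta),\sigma^2I\big).\tag{A.1}$$
Every risk has the form $\mathcal R_\theta(h)=Kg(\theta)$ with $0\le g\le1$. Here $g$ is the conditional adversarial loss given the first two coordinates of $Y\boldsymbol X$, which does not depend on $\theta$.

Fix $(\tau,m)$ and the objects of Lemma A.1. By (c), we can choose $\Theta'\subset\Theta$ that contains every training angle with $|\theta|\ge\alpha'$ and satisfies
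$$\nu_s:=\frac1s\sum_{\theta_j\in\Theta'}\delta_{\theta_j}\longrightarrow\nu\quad\text{weakly}.$$
When $m=0$, we have $\Theta'=\Theta$. Let $U(z)=\int\log|z-\theta|\,d\nu(\theta)$, and define $U_s$ in the same way from $\nu_s$. If $j(z)$ indexes a point of $\Theta'$ nearest to $z$, then
$$\frac1s\sum_{j\ne j(z)}\log|z-\theta_j|\longrightarrow U(z)\quad\text{uniformly on compact sets}.\tag{A.2}$$
To see this, replace $\log|\cdot|$ by $\log\max(|\cdot|,\delta)$. Weak convergence then applies uniformly. The replacement changes each side by $O(\delta)$, because the points are separated by at least a constant times $1/s$ and $\nu$ has bounded density.

In particular, $U_s\le U+o(1)$ on compact sets. Also, $U_s\to U$ with all derivatives on compact sets disjoint from $[-\alpha,\alpha]$.

**Lemma A.2.** *If $F$ is entire, $|F|\le e^{sQ}$, and $|F|\le\gamma$ on $\Theta'$, then*
$$|F(\theta)|\le e^{-sw(\theta)+o(s)}(1+\gamma e^{s\kappa})\qquad(|\theta|<b),$$
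*uniformly in $F$, $\gamma$ and $\theta$.*

*Proof.* The function $Q-w-U$ is harmonic in $\Omega$, so it is the real part of a holomorphic function $S$. Put $P(z)=e^{sS(z)}\prod_j(z-\theta_j)$. Then
$$|P|=\exp\big(s(Q-w+U_s-U)\big).$$
By (A.2), the boundary values of $|P|$ are $e^{sQ+o(s)}$, and $|P'(\theta_j)|\ge e^{-s\kappa-o(s)}$. The function
$$\frac{F(z)}{P(z)}-\sum_j\frac{F(\theta_j)}{P'(\theta_j)(z-\theta_j)}$$
is holomorphic in $\Omega$. By the maximum principle, its modulus is at most $e^{o(s)}(1+\gamma e^{s\kappa})$. Now multiply by $P(\theta)$. By (A.2), both $|P(\theta)|$ and $|P(\theta)/(\theta-\theta_j)|$ are at most $e^{-sw(\theta)+o(s)}$, and the sum has $O(s)$ terms. ∎

**Lemma A.3.** *If $b>\beta$, then $\Gamma\ge e^{-s\kappa}$ for all large $s$.*

*Proof.* Suppose that $\operatorname{disc}(f)\le e^{-s\kappa}$, and let $h=c\circ f$. By (A.1), Lemma A.2 applies to $F(\theta)=\mathcal R_\theta(h)-\overline{\mathcal R}(h)$ with $\gamma=e^{-s\kappa}$. Since $w(\pm\beta)>0$, we obtain $\mathcal R_{\pm\beta}(h)=\overline{\mathcal R}(h)+o(1)$, uniformly in $h$.

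Couple $\mathcal D_\beta$ and $\mathcal D_{-\beta}$ by the examples $(Y\boldsymbol\mu_\beta+\sigma\boldsymbol N,\,Y)$ and $(-Y\boldsymbol\mu_{-\beta}+\sigma\boldsymbol N,\,-Y)$, with $\boldsymbol N$ standard normal. Their inputs are at distance $2\cos\beta=2\epsilon$ and their labels differ. The midpoint is therefore an adversarial example for one of them. Hence $\mathcal R_\beta(h)+\mathcal R_{-\beta}(h)\ge1$, and $\overline{\mathcal R}(h)\ge1/2-o(1)>r_0$. ∎

### A.3 Interpolation at the Training Angles

In this subsection and the next, assume $b<\beta$. Thus $b<\pi/2$ and $\cos b>\epsilon$.

We use Hörmander's theorem [7, Theorem 4.4.2] in the following form. If $O\subset\mathbb C$ is open, $\varphi$ is subharmonic on $O$, and $\int_O|a|^2e^{-\varphi}<\infty$, then $\bar\partial V=a$ has a solution with
$$\int_O|V|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int_O|a|^2e^{-\varphi}.$$

**Lemma A.4.** *Fix $a<\cos b$ and $0<\delta<(\cos b-a)^2/2$. The following holds for all large $s$. For every bounded real $g$ that vanishes on $\{x_1>a\}$, there is a real function $Tg$ that vanishes on $\{x_1\le\epsilon\}$ and satisfies*
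$$K(Tg)=Kg\ \text{ on }\Theta',\qquad\|Tg\|_{C^2}\le e^{-s\delta}\|g\|_\infty.$$

*Proof.* Normalize $\|g\|_\infty=1$. Choose $b'\in(b,\pi/2)$ with $\cos b'>a$ and $\delta':=(\cos b'-a)^2/2>\delta$. By (A.1), the function $F=Kg$ satisfies $|F|\le e^{s(Q-\delta')}$ on the strip $|\theta|\le b'$.

**Step 1. A small trigonometric interpolant.** Take a smooth cutoff $0\le\chi\le1$ that equals $1$ near $\overline\Omega$ and has support in a rectangle $\{|\theta|<b',\ |y|<y_*\}$. Let $\widetilde Q\le Q$ agree with $Q$ for $|y|\le y_*$ and continue along the tangent lines beyond. On the cylinder $\mathbb C/2\pi\mathbb Z$, put
$$\psi=\widetilde Q-w+\chi\,(U_s-U).$$
Near $\overline\Omega$, we have $\Delta\psi=\cosh(2y)\mathbb 1_{\Omega^c}+2\pi\nu_s\ge0$. On the rest of the support of $\chi$, we have $\Delta\psi\ge1-o(1)$. Elsewhere $\psi=\widetilde Q$ is convex. So $\psi$ is subharmonic for large $s$. Moreover, $\psi\le\widetilde Q+o(1)$ everywhere, and $\psi=Q+o(1)$ on the support of $\nabla\chi$.

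Apply Hörmander's theorem in the coordinate $\zeta=e^{iz}\in\mathbb C\setminus\{0\}$, with $\varphi=2s\psi$. We obtain $V$ with $\bar\partial V=F\bar\partial\chi$ and
$$\int|V|^2e^{-2s\psi}\,\frac{d\theta\,dy}{\cosh^2y}\le e^{-2s\delta'+o(s)}.$$
Near each $\theta_j\in\Theta'$, the function $V$ is holomorphic and the weight has the nonintegrable singularity $|z-\theta_j|^{-2}$. Thus $V(\theta_j)=0$. Hence $E=\chi F-V$ is entire and periodic, equals $F$ on $\Theta'$, and satisfies
$$\int|E|^2e^{-2s\widetilde Q}\,\frac{d\theta\,dy}{\cosh^2y}\le e^{-2s\delta'+o(s)}.$$
Write $E=\sum_{k\in\mathbb Z}E_ke^{ikz}$. Parseval's identity gives
$$|E_k|^2\int e^{-2ky-2s\widetilde Q(y)}\frac{dy}{\cosh^2y}\le e^{-2s\delta'+o(s)}.$$
The integral diverges when $|k|\ge sQ'(y_*)+1$, so those coefficients vanish. For the other $k$, define $y_k\ge0$ by $sQ'(y_k)=|k|$. These numbers are bounded uniformly in $s$. Restricting the integral to an interval of length $1/s$ at $-\operatorname{sign}(k)y_k$ yields
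$$|E_k|\le e^{-s\delta'+o(s)}\,e^{sQ(y_k)-|k|y_k}.\tag{A.3}$$

**Step 2. Realizing each frequency.** Fix a smooth probability density $\vartheta$ supported in $(0,1)$. Put $R_k=\cosh y_k\ge1$ and
$$p_k(\boldsymbol x)=\vartheta\big(s(\|\boldsymbol x\|-R_k)\big)e^{ik\arg\boldsymbol x}.$$
Then $\|p_k\|_{C^2}=O(s^2)$. Polar coordinates give $Kp_k(z)=\Lambda_ke^{ikz}$, where
$$\Lambda_k=s\int\vartheta(s(r-R_k))\,e^{-s(r^2+1)/2}I_{|k|}(sr)\,r\,dr\ \ge\ c\,e^{-s(R_k^2+1)/2}I_{|k|}(sR_k).$$
Here $I_{|k|}$ is the modified Bessel function, which is increasing, and $c$ denotes positive constants independent of $s$ and $k$.

Let $N_\pm$ be independent Poisson variables with means $\frac12sR_ke^{\pm y_k}$. These means differ by the integer $|k|$, so their integer parts do too. Each variable equals the integer part of its mean with probability at least $c/\sqrt s$. The series for $I_{|k|}$ therefore gives
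$$e^{-sR_k^2+|k|y_k}I_{|k|}(sR_k)=\mathbb P[N_+-N_-=|k|]\ge c/s.$$
Thus $\Lambda_k\ge(c/s)\,e^{sQ(y_k)-|k|y_k}$. By (A.3), the function
$$T_0g=\operatorname{Re}\sum_kE_kp_k/\Lambda_k$$
satisfies $\|T_0g\|_{C^2}\le e^{-s\delta'+o(s)}$, and $K(T_0g)=Kg$ on $\Theta'$.

**Step 3. Localization.** Let $a'=(\epsilon+\cos b)/2$. Take a smooth function $0\le\chi_1(x_1)\le1$ that is $0$ for $x_1\le\epsilon$ and $1$ for $x_1\ge a'$. Set
$$g^{(1)}=T_0g,\qquad g^{(l+1)}=T_0\big((1-\chi_1)g^{(l)}\big),$$
where the later applications of $T_0$ use $a'$ in place of $a$. For large $s$, each of these applications at least halves the $C^2$ norm. On $\Theta'$ we have $K(\chi_1g^{(l)})=Kg^{(l)}-Kg^{(l+1)}$. By telescoping, $Tg=\chi_1\sum_lg^{(l)}$ has the required properties. ∎

### A.4 Construction of the Classifier

**Lemma A.5.** *For all large $s$, there is a classifier $h$ such that $\mathcal R_\theta(h)$ and $\mathcal R_\theta(-h)$ are each constant on $\Theta'$. The first constant is at most $e^{-\Omega(s)}$.*

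*Proof.* Fix $0<\eta<\min\{\epsilon,(\cos b-\epsilon)/3\}$, and choose $\delta_1,\delta_2$ with
$$(2\eta)^2<2\delta_1<(\cos b-\epsilon)^2,\qquad(2\epsilon+3\eta)^2<2\delta_2<(\cos b+\epsilon)^2.$$

**Step 1. Two corrections.** Let $g_0=\mathbb 1\{x_1>\epsilon\}$. Using Lemma A.4 with $a=\epsilon$, put $g_1=T(1-g_0)$. Then $\|g_1\|_{C^2}\le e^{-s\delta_1}$, and $K(g_0+g_1)=1$ on $\Theta'$.

Next use Lemma A.4 with $a=-\epsilon$ and $\delta=\delta_2$. Call the resulting map $T_+$. Let $T_-$ be its conjugate under $\boldsymbol x\mapsto-\boldsymbol x$, which interpolates on $\Theta'+\pi$. The outputs of each map are admissible inputs for the other, and $g_0+g_1$ is admissible for $T_-$. Define
$$e_1=-T_-(g_0+g_1),\quad e_2=-T_+e_1,\quad e_3=-T_-e_2,\quad\dots,\qquad g_2=\sum_le_l.$$
Then $\|g_2\|_{C^2}=O(e^{-s\delta_2})$. Pairing consecutive terms gives
$$K(g_0+g_1+g_2)=1\ \text{ on }\Theta',\qquad K(g_0+g_1+g_2)=0\ \text{ on }\Theta'+\pi.\tag{A.4}$$

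**Step 2. Two almost flat surfaces.** Let $\Psi(u)=\Phi(-u/\sigma)$ and $M=2-\Psi(\eta)-\Psi(2\eta)$. Define functions $u_1,u_2$ of $(x_1,x_2)$ by
$$\Psi(u_1)=\Psi(2\eta)-Mg_1,\qquad\Psi(u_2)=\Psi(2\epsilon+3\eta)+Mg_2.$$
For fixed $u>0$ we have $\Psi(u)=e^{-su^2/2+o(s)}$. By the choice of $\delta_1$ and $\delta_2$, the logarithms of the right-hand sides differ from those of their constant terms by $o(1)$ in $C^2$.

On $[0,\infty)$, the standard normal hazard rate is bounded below and has bounded derivative. So the inverse of $\log\Psi$ on this half-line has first and second derivatives $O(\sigma)$. Consequently,
$$u_1\to2\eta\qquad\text{and}\qquad u_2\to2\epsilon+3\eta\qquad\text{in }C^2(\mathbb R^2).$$

Put
$$\mathcal L=\{u_1\le x_3\le u_2\},\qquad\Sigma=\{\boldsymbol x:\mathcal B(\boldsymbol x)\subset\mathcal L\}.$$
We claim that $\mathcal L=\bigcup_{\boldsymbol x\in\Sigma}\mathcal B(\boldsymbol x)$ for large $s$. A point of $\mathcal L\setminus\Sigma$ lies within $\epsilon$ of a nearest boundary point, on the inner normal there. It therefore belongs to the $\epsilon$-ball tangent to the boundary at that point from the inside.

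Suppose the tangency is on the lower graph; the other case is symmetric. The lower hemisphere of the ball is a graph with Hessian at least $I/\epsilon$, so it lies above $u_1$. The top of the ball has height at most $\sup u_1+2\epsilon<\inf u_2$. Thus the ball lies in $\mathcal L$, which proves the claim.

**Step 3. The classifier.** Let $W=\{x_1\le0,\ x_3\le\epsilon+\eta\}$. Define $h=-1$ on $W\cup\Sigma$, and $h=+1$ elsewhere.

The sheet $\Sigma$ lies between the heights $\epsilon+2\eta-o(1)$ and $\epsilon+3\eta+o(1)$. It is separated from $W$ and is too thin to contain an $\epsilon$-ball. Hence $h\equiv-1$ on $\mathcal B(\boldsymbol x)$ exactly when
$$x_1\le-\epsilon\quad\text{and}\quad x_3\le\eta.$$
By the claim, $\mathcal B(\boldsymbol x)$ misses $\Sigma$ exactly when $\boldsymbol x\notin\mathcal L$. If $\boldsymbol x$ is above $\mathcal L$, the ball also misses $W$. If $\boldsymbol x$ is below $\mathcal L$, then $x_3<\epsilon+\eta$, so the ball misses $W$ exactly when $x_1>\epsilon$. Hence $h\equiv+1$ on $\mathcal B(\boldsymbol x)$ exactly when
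$$x_3>u_2,\qquad\text{or}\qquad x_1>\epsilon\ \text{ and }\ x_3<u_1.$$
Integrating out $x_3$ and using $g_0g_1=g_1$, we obtain, for every real $\theta$,
$$\begin{aligned}2\big(1-\mathcal R_\theta(h)\big)&=(1-\Psi(\eta))\,Kg_0(\theta)+K\big[\Psi(u_2)+g_0(1-\Psi(u_1))\big](\theta)\\&=\Psi(2\epsilon+3\eta)+M\,K(g_0+g_1+g_2)(\theta).\end{aligned}$$
By (A.4), the risk is constant on $\Theta'$, with value at most $\Psi(\eta)\le e^{-s\eta^2/2}$. It is also constant on $\Theta'+\pi$. Finally, $\mathcal R_\theta(-h)=\mathcal R_{\theta+\pi}(h)$. ∎

### A.5 Proofs of the Main Results

Choose $c_0\in\mathcal C$ and $z_\pm\in\mathcal Z$ with $c_0(z_\pm)=\pm1$. Given $h$ from Lemma A.5, let $f(\boldsymbol x)=z_{h(\boldsymbol x)}$. Then $c_0\circ f=h$, and every $c\circ f$ is $h$, $-h$, or a constant. Constants have risk $1/2$ in every environment.

*Proof of Theorem 3.2.* Take $m=0$. Then $b<\beta$ and $\Theta'=\Theta$, so Lemma A.5 gives the result. ∎

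*Proof of Theorem 3.3.* Take any $m$ with $b(\tau,m)<\beta$, and let $h$ and $f$ be as above. Subtract from $\mathcal R_\theta(h)$ and $\mathcal R_\theta(-h)$ their constant values on $\Theta'$, and apply Lemma A.2 with $\gamma=0$. The remaining training angles lie in $[-\alpha',\alpha']$, where $w=\kappa$. Hence $\overline{\mathcal R}(h)\to0$ and
$$\Gamma\le\operatorname{disc}(f)\le e^{-s\kappa(\tau,m)+o(s)}.$$
For any $m$ with $b(\tau,m)>\beta$, Lemma A.3 gives $\Gamma\ge e^{-s\kappa(\tau,m)}$ for large $s$. By Proposition 3.1(3), we may let $b(\tau,m)$ approach $\beta$ from either side, and then $\kappa(\tau,m)\to\kappa^\star$. ∎

*Proof of Corollary 4.1.* In case 1, the theorems give $\limsup\,\inf L\le r_0$ for every $r_0\in(0,1/2)$.

In case 2, every pair $(c,f)$ with risk at most $r_0<1/2$ has $L\ge\lambda\Gamma/t^2\to\infty$. A constant feature extractor has $L=1/2$. Letting $r_0\uparrow1/2$ proves both assertions. ∎
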